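# The Error Floor of Communication-Adaptive Distributed Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy aggregation saves uploads by letting a server reuse a stochastic gradient until a worker's test asks for a new one. CADA combines this idea with Adam and is stated to reach stationarity at the rate $O(1/\sqrt K)$. We show that this guarantee is false, and we determine what replaces it. With gradients bounded by $\sigma$ and maximum delay $D$, the worst-case limiting gradient norm of the rule CADA2 in one dimension is exactly $(2^{1-1/D}-1)\sigma$. For every dimension and noise level, we determine this error floor up to a universal constant. The upper bound holds for every upload rule, so in the worst case the test adds nothing to the delay cap. A floor of the same order arises for both CADA rules even if their tests use exact gradients.

## 1 Introduction

Uploads are often the main cost of distributed learning. We consider a server and $M$ workers that solve

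$$\min_{\theta\in\mathbb R^p}\ \mathcal L(\theta)=\frac1M\sum_{m=1}^M\mathcal L_m(\theta),\qquad \mathcal L_m(\theta)=\mathbb E\,\ell(\theta;\xi_m).\tag{1}$$

In the CADA method of Chen, Guo, Sun and Yin [1], the server runs an Adam-type update on the latest gradient received from each worker. A worker uploads when a local test fires, or when its previous upload is $D$ iterations old. The main theorem of [1] asserts that $\frac1K\sum_{k<K}\mathbb E\|\nabla\mathcal L(\theta^k)\|^2=O(1/\sqrt K)$ for smooth losses with bounded, unbiased stochastic gradients.

However, the test decides which samples reach the server and how long each one stays there. Both decisions depend on the samples. *Our goal* is to find the best guarantee that survives this dependence.

### 1.1 Related work

#### 1.1.1 Methods with stale gradients

**Lazy aggregation.** LAG [2] and its later analysis in [3] use full gradients, and our results do not affect them. LASG [4] introduced the variance-reduced tests that CADA adopts. We know of no earlier counterexample to the guarantees in [1, 4].

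**Sample-dependent delays.** Adversarial delays can slow down asynchronous SGD [5], and data-dependent delays are studied in [6]. In plain asynchronous SGD, each gradient is applied once. Under lazy aggregation, it is either dropped or applied up to $D$ times.

#### 1.1.2 Adaptive methods with biased directions

**Upper bounds.** Given a bound on the oracle's bias, convergence to a neighborhood is known for SGD [7] and for AMSGrad [8]. Here the oracle is unbiased, and the question is how much bias the algorithm creates itself.

**Counterexamples.** We borrow the use of a rare sample that opposes a common one from Reddi, Kale and Kumar [9]. Their example relies on a non-monotone preconditioner, whereas CADA's is monotone. Kim and Fan [10] also use a loss that depends on one linear form, along which coordinatewise Adam fails to descend.

### 1.2 Our approach

We analyze the algorithm of [1] unchanged. At iteration $k$, worker $m$ computes $g_m^k=\nabla\ell(\theta^k;\xi_m^k)$ and may upload it. Let $\boldsymbol\nabla^k$ be the average of the $M$ gradients that the server then holds. The update is

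$$\begin{aligned}h^{k+1}&=\beta_1h^k+(1-\beta_1)\boldsymbol\nabla^k,\\ \hat v^{k+1}&=\max\{\hat v^k,\ \beta_2\hat v^k+(1-\beta_2)(\boldsymbol\nabla^k)^2\},\\ \theta^{k+1}&=\theta^k-\alpha A_{k+1}h^{k+1},\qquad A_k=(\epsilon I+\operatorname{diag}\hat v^k)^{-1/2}.\end{aligned}\tag{2}$$

Here $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$ and $\alpha=\eta/\sqrt K$ with $\eta>0$. We start from $h^0=\hat v^0=0$ and $\theta^k=0$ for $k\le0$.

Every worker uploads at $k=0$, and again at most $D$ iterations after each upload. An *upload rule* is any way of making the remaining decisions from the current and past samples. For $c>0$ and $d_{\max}\ge1$, put

$$R_k^2=\frac c{d_{\max}}\sum_{d=1}^{d_{\max}}\|\theta^{k+1-d}-\theta^{k-d}\|^2 .$$

If the worker last uploaded at time $t$, the two rules of [1] fire when

$$\textbf{CADA1:}\quad\|z_m^k-z_m^t\|>R_k,\qquad z_m^k=g_m^k-\nabla\ell(\theta^{D\lfloor k/D\rfloor};\xi_m^k),\tag{3}$$

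$$\textbf{CADA2:}\quad\|g_m^k-\nabla\ell(\theta^t;\xi_m^k)\|>R_k.\tag{4}$$

Let $\sigma$ bound the stochastic gradients, and let $\rho^2$ bound their variance. Define

$$b=\min\{\sigma,\rho\sqrt D\},\qquad \Psi=\min\Big\{\sigma,\ b\Big(\frac{\epsilon+\sigma^2}{\epsilon+b^2/p}\Big)^{1/4}\Big\}.\tag{5}$$

Our contributions, for every $D\ge2$, are the following.

**c1)** For $p\ge2$, the worst-case limiting gradient norm of CADA2 lies between $\Psi/200$ and $\sqrt5\,\Psi$, for all hyperparameters and all $M$. For $p=1$ it is $\Theta(b)$, and it equals $(2^{1-1/D}-1)\sigma$ when $\rho=\sigma$. The hard instances are convex.

**c2)** For $M=1$ and $p\ge3$, both rules have a floor of order $\Psi$ under additive noise, where their tests contain no sampling error. Here the constant depends on $\beta_1$ and $d_{\max}$.

**c3)** For $\bar L$-smooth sample losses and $d_{\max}=D-1$, CADA2 converges on all problems if and only if $c\ge\bar L^2(D-1)^2$. In that range, its test never causes an upload.

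## 2 Hard Instances for the CADA Rules

We first explain where the bias comes from, and then build the instances.

### 2.1 Why stale stochastic gradients are biased

Take $M=p=d_{\max}=1$ and $\beta_1=0$. A *common* sample is linear with slope $s>0$. A *rare* sample, drawn with probability $q$, has slope close to $-s$ and curvature $\lambda>\sqrt c$.

A common sample never fires (4). A rare sample always does, because all steps since the last upload have the same sign. So the server holds a rare gradient exactly when one of the last $D$ samples was rare. This happens with probability $1-(1-q)^D$ rather than $q$. For $1-2^{-1/D}<q<1/2$, the method therefore moves uphill.

The analysis in [1] misses this effect in its first supporting lemma. That proof uses $\mathbb E[\nabla\ell(\theta^l;\xi_m^{k-\tau_m^k})\mid\Theta^l]=\nabla\mathcal L_m(\theta^l)$, although the delay $\tau_m^k$ depends on the samples.

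### 2.2 Development of the instances

All instances share one template. Fix $B\ge2$ and $0<q\le1/(2D)$ with $q(B+1)\le3/4$, and set

$$s=\frac b{2(B+2)},\qquad H=\frac{s\Psi}{25\,b}.$$

A sample is rare with probability $q$ and common otherwise. Let $Y=-Bs$ for rare samples and $Y=s$ for common ones, so that $\mathbb EY\in[s/4,s]$. Independently, let $\chi=\pm1$ with probability $\nu$ each, and let $\chi=0$ otherwise.

Choose $n\ge p/3$ *light* coordinates, not including coordinate 1. Let $f$ be the unit vector with entries $1/\sqrt n$ on them. Define

$$Z=(H+\chi\sigma/4)\,e_1+Yf+N,\qquad G=\mathbb EZ,\qquad u=G/\|G\|,\qquad x=\langle u,\theta\rangle,$$

$$\ell(\theta;\xi)=\langle Z,\theta\rangle+\|G\|\,\varphi(x)+r(\theta;\xi).\tag{6}$$

Here $\varphi(0)=0$ and $\varphi'(x)=\max\{-2,\min\{0,2(x+1)\}\}$. Thus $\varphi$ is convex and vanishes on $[-1,\infty)$, and $x+\varphi(x)$ is bounded below.

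The random vector $N$ and the smooth function $r$ are small perturbations: $\|N\|\le\delta$, $\|\nabla r\|\le\delta$, and $r$ is bounded below. The constants $\delta,\nu>0$ are small and do not depend on $K$. For $p=1$, we drop the $e_1$ term, set $f=1$, and also allow smaller $s$.

The occasional spikes $\chi$ reduce Adam's stepsize in coordinate 1. Ascent along $f$ can then outweigh descent along $e_1$, even when $H\gg s$.

**Instance I (biased selection).** Take $B=2$ and $q=1/(2D)$. For $p\ge2$, the light coordinates are $2,\dots,p$. Let $N=\zeta u$, where $\zeta$ is independent and uniform on $[-\delta,\delta]$; this does not affect $G$. Let $r=\mathbf 1\{\text{rare}\}\psi(x)$, where $\psi(0)=0$ and $\psi'(x)$ is $\lambda x$ clipped to $[-\delta,\delta]$.

**The rationale of Instance I.** Only rare samples have curvature near the origin, as in Section 2.1. With momentum, steps of opposite signs might cancel in $\theta^k-\theta^t$. The variable $\zeta$ makes this unlikely.

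**Instance II (biased holding times).** Let $y=\theta_2$, and let the light coordinates be $3,\dots,p$. Put $\delta'=\delta/(4D)$. Let $N=\delta e_2$ for common samples and $N=\delta'e_2$ for rare ones. Let $r=\psi(y)$ for all samples, where $\psi'$ is a mean-zero triangle wave with amplitude $\delta'$ and slopes $\pm\lambda$. The values of $B$ and $q$ are chosen in the proof.

**The rationale of Instance II.** The noise is additive, so the tests do not see the fresh sample. They do see the motion caused by the held sample. A common gradient moves $y$ and triggers its own replacement. A rare gradient nearly stops $y$ and raises $R_k$, so it stays.

## 3 Error Floor Analysis of CADA

We work under two assumptions.

**Assumption 1.** Each $\mathcal L_m$ has a Lipschitz gradient, and $\mathcal L$ is bounded below.

**Assumption 2.** All samples are independent, and $\mathbb E\nabla\ell(\theta;\xi_m^k)=\nabla\mathcal L_m(\theta)$. Moreover, $\|\nabla\ell\|\le\sigma$ and $\mathbb E\|\nabla\ell-\nabla\mathcal L_m\|^2\le\rho^2$ at every $\theta$, where $0<\rho\le\sigma$.

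The choice $\rho=\sigma$ imposes no variance condition and gives the setting of [1]. The *floor* of an upload rule is

$$\Phi=\sup_{\text{problems}}\ \limsup_{K\to\infty}\ \mathbb E\min_{0\le k<K}\|\nabla\mathcal L(\theta^k)\|.$$

The problem and all hyperparameters other than $\alpha$ stay fixed as $K$ grows, and $O(\cdot)$ may depend on them. The theorem of [1] would give $\Phi=0$.

We write "w.h.p." for "with probability tending to 1 as $K\to\infty$", and $\mathcal F_k$ for the history before the samples of iteration $k$ are drawn.

### 3.1 Key steps of the analysis

The upper bounds rest on two estimates that hold for every rule.

**Lemma 1.** On every sample path, uniformly in $T\le K$,

$$\sum_{k<T}\langle\nabla\mathcal L(\theta^k),A_{k+1}\boldsymbol\nabla^k\rangle\le O(\sqrt K).\tag{7}$$

The error $e^k=\boldsymbol\nabla^k-\nabla\mathcal L(\theta^k)$ satisfies $\mathbb E[\|e^k\|^2\mid\mathcal F_{k-D+1}]\le D\rho^2+O(\alpha)$.

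For the lower bounds, cut time into blocks of length $\lceil K^{1/4}\rceil$. Fix $w\in(0,1]$ and $\iota>0$, and write $x^k=\langle u,\theta^k\rangle$. A complete block $J$, other than the first two, is *regular* if:

- $x^k\ge-1$ at all times up to the end of $J$;
- $|x^k|\le w$ throughout $J$ and the preceding block;
- $A_k$ varies by at most $\iota$ in norm over these two blocks, endpoints included.

**Lemma 2.** Suppose that for some $\kappa>0$, w.h.p. every regular block satisfies $\sum_{k\in J}\langle u,A_{k+1}\boldsymbol\nabla^k\rangle\le-\kappa|J|$. Then w.h.p. $x^k\ge-1$ for all $k\le K$.

Lemma 2 turns a local uphill drift into a barrier for the whole run. The next lemma reduces the drift to a count.

**Lemma 3.** Let $\delta,\nu,\iota$ be sufficiently small, with thresholds that do not depend on $r$ or $w$. Then (6) satisfies Assumptions 1 and 2. Suppose that w.h.p., in every regular block, the held sample is rare for at least a fraction $1.1/(B+1)$ of the pairs $(m,k)$. Then w.h.p. $\min_{k<K}\|\nabla\mathcal L(\theta^k)\|$ is at least $H$ if $p\ge2$, and at least $s/5$ if $p=1$.

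### 3.2 Main results

We begin with what the delay cap alone guarantees.

**Theorem 1 (every rule).** Every upload rule satisfies

$$\frac1K\sum_{k<K}\mathbb E\|\nabla\mathcal L(\theta^k)\|^2\le5\Psi^2+O(1/\sqrt K).$$

If $p=1$, then also $\Phi\le\min\{\rho\sqrt D,\ (2^{1-1/D}-1)\sigma\}$.

CADA2 does no better.

**Theorem 2 (CADA2).** Let $D\ge2$, and let $M,c,d_{\max},\beta_1,\beta_2,\epsilon,\eta$ be arbitrary. Take

1. $\gamma=\Psi/200$ if $p\ge2$;
2. $\gamma=b/40$ if $p=1$; or
3. any $\gamma<(2^{1-1/D}-1)\sigma$ if $p=1$ and $\rho=\sigma$.

In each case there is a problem satisfying Assumptions 1 and 2, with identically distributed workers and smooth convex sample losses, on which CADA2 has $\min_{k<K}\|\nabla\mathcal L(\theta^k)\|\ge\gamma$ w.h.p.

Theorems 1 and 2 give c1). The exact one-dimensional floor is about $0.414\sigma$ for $D=2$. For the delays $D=50$ and $D=100$ used in [1], it is about $0.972\sigma$ and $0.986\sigma$. The trivial bound is $\sigma$.

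The preconditioner matters when $p\ge2$. If $\epsilon\ge\sigma^2$, it is within a constant factor of a multiple of the identity, and $\Phi^2\asymp\min\{\sigma^2,D\rho^2\}$. If $\epsilon\le b^2/p$, then $\Phi^2\asymp\min\{\sigma^2,\sigma\rho\sqrt{pD}\}$. The floor then grows with the dimension and decays only as $\sqrt\rho$.

The proof for $p=1$ also applies with $A_k\equiv1$, so it covers LASG-WK2 [4].

A natural repair is to run the test on an independent sample, or on a large batch. The next theorem rules this out.

**Theorem 3 (exact tests).** Let $M=1$, $p\ge3$ and $D\ge2$, with arbitrary hyperparameters. There is a problem satisfying Assumptions 1 and 2, of the form $\ell(\theta;\xi)=\mathcal L(\theta)+\langle\xi,\theta\rangle$, on which both CADA1 and CADA2 have $\min_{k<K}\|\nabla\mathcal L(\theta^k)\|\ge\kappa_0\Psi$ w.h.p. The constant $\kappa_0>0$ depends only on $\beta_1$ and $d_{\max}$.

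On this problem, every gradient difference in (3) and (4) equals the corresponding difference of exact gradients.

The curvature of these instances grows with $c$. If the curvature is bounded in advance, a large $c$ can restore convergence, but only at a price.

**Theorem 4 (the threshold).** Let $D\ge2$, and consider CADA2 on problems whose sample losses are $\bar L$-smooth.

1. If $d_{\max}\ge D-1$ and $c\ge\bar L^2(D-1)d_{\max}$, then uploads occur exactly at the multiples of $D$, and $\frac1K\sum_{k<K}\mathbb E\|\nabla\mathcal L(\theta^k)\|^2=O(1/\sqrt K)$.
2. If $0<c<\bar L^2(D-1)^2$, then for every $d_{\max}$ the floor is positive, already for $M=p=1$ and two convex sample losses.

For $d_{\max}=D-1$ these ranges are complementary, which gives c3).

The second theorem of [1] adds a global Polyak–Łojasiewicz condition with constant $\mu$. Its hypotheses hold only for constant $\mathcal L$. Indeed, they bound the optimality gap by $\sigma^2/(2\mu)$. Yet for $L$-smooth $\mathcal L$, each gradient ascent step of size $1/L$ multiplies the gap by at least $1+\mu/L$.

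## 4 Conclusions

The CADA tests reweight the data, both by selecting samples and by holding them for unequal times. For CADA2, the resulting floor is of the largest order that the delay cap permits. For CADA1, we proved the same when $M=1$ and $p\ge3$, up to a factor depending on $\beta_1$ and $d_{\max}$. Its dependence on $M$ remains open. These are worst-case statements and do not contradict the experiments in [1].

---

# Supplementary materials

## A Supporting Facts

Put $a_-=(\epsilon+\sigma^2)^{-1/2}$, $a_0=(\epsilon+b^2/p)^{-1/2}$ and $a_+=\epsilon^{-1/2}$. Then $a_-\le a_0\le a_+$ and $\Psi^2=\min\{\sigma^2,b^2a_0/a_-\}$. In particular,

$$a_-H^2\le a_0s^2/625,\qquad a_-H\le a_0s/25.\tag{8}$$

**Fact 1.** By induction, $\|h^k\|\le\sigma$ and $a_-I\preceq A_k\preceq a_+I$. Hence each step has length at most $\alpha a_+\sigma$. The entries of $A_k$ are nonincreasing, so $\sum_k\|A_{k+1}-A_k\|\le pa_+$.

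**Fact 2.** We have $h^{k+1}-\boldsymbol\nabla^k=-\frac{\beta_1}{1-\beta_1}(h^{k+1}-h^k)$. Summation by parts over any time interval gives, for any vectors $w_k$,

$$\Big|\sum_k\langle w_k,h^{k+1}-\boldsymbol\nabla^k\rangle\Big|\le\frac{\sigma}{1-\beta_1}\Big(2\max_k\|w_k\|+\sum_k\|w_{k+1}-w_k\|\Big).$$

**Fact 3.** Let $X_k$ be bounded and depend only on the samples of iterations $k-W,\dots,k$, for a fixed $W$. Split the sequence into $W+1$ subsequences of independent terms and apply Hoeffding's inequality. A block average then deviates from its mean by a fixed amount with probability $e^{-\Omega(K^{1/4})}$.

Azuma's inequality gives the same bound for bounded adapted variables and their conditional means. By a union bound, these estimates hold w.h.p. for all complete blocks at once.

## B Proof of Lemma 1

Let $w_k=A_{k+1}\nabla\mathcal L(\theta^k)$. Smoothness and Fact 1 give

$$\alpha\sum_{k<T}\langle w_k,h^{k+1}\rangle\le\mathcal L(\theta^0)-\inf\mathcal L+O(\alpha^2K)=O(1).$$

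The sequence $w_k$ has total variation $O(1+\alpha K)$, so Fact 2 yields (7).

Each held gradient was drawn in the last $D$ iterations. Therefore

$$\|e^k\|\le\frac1M\sum_m\ \max_{k-D<j\le k}\|g_m^j-\nabla\mathcal L_m(\theta^j)\|+O(\alpha).$$

Square this, apply Jensen's inequality over $m$, and bound each squared maximum by the sum of at most $D$ squares. Each square has conditional mean at most $\rho^2$. ∎

## C Proof of Lemma 2

Within one block, $x$ moves by at most $\omega=\alpha a_+\sigma\lceil K^{1/4}\rceil=o(1)$. Call a block *exceptional* if it is one of the first two, is incomplete, or violates the condition on $A_k$. By Fact 1, there are at most $3+2pa_+/\iota$ such blocks.

We show by induction that each block starts with $x\ge-j\omega$, where $j$ counts the earlier exceptional blocks. For large $K$, this keeps $x\ge-w/2$ throughout the block. There are three cases.

- An exceptional block lowers $x$ by at most $\omega$.
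- A block that starts above $w/2$ ends above 0.
- Any other block is regular. By Fact 2 with $w_k=A_{k+1}u$, it raises $x$ by at least $\alpha(\kappa|J|-O(1))>0$.

Each case preserves the induction hypothesis. ∎

## D Proof of Lemma 3

**The assumptions.** Assumption 1 holds by construction. For small $\delta$,

$$\|\nabla\ell\|\le\|Z\|+2\|G\|+\delta\le3H+\sigma/4+(B+2)s+4\delta\le\sigma,$$

because $H\le\sigma/200$ and $(B+2)s\le\sigma/2$. The standard deviation of $\nabla\ell$ is at most $\sqrt q(B+1)s+\sigma\sqrt\nu+2\delta$. The first term is at most $\rho/\sqrt8$, so Assumption 2 holds for small $\delta$ and $\nu$.

On $\{x\ge-1\}$, we have $\|\nabla\mathcal L\|\ge\sqrt{H^2+s^2/16}-2\delta\ge H$ when $p\ge2$. When $p=1$, we have $\mathcal L'\ge s/4-2\delta\ge s/5$ there. It remains to verify the hypothesis of Lemma 2.

**The preconditioner, for $p\ge2$.** Fix an integer $Q\ge1$ with $\beta_2^Q\le1/4$. W.h.p., the first block contains $D+Q$ consecutive iterations in which all workers draw rare samples with $\chi=1$. During the last $Q$ of them, the server holds only such samples.

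Since $Bs\ge b/4$, in those iterations $|\boldsymbol\nabla_1^k|\ge\sigma/4-2\delta$, and $|\boldsymbol\nabla_i^k|\ge b/(4\sqrt p)-2\delta$ for light $i$. From then on, $\hat v_1\ge\sigma^2/36$ and $\hat v_i\ge b^2/(36p)$.

Conversely, as long as $x$ has stayed at least $-1$, light coordinates satisfy $|\boldsymbol\nabla_i^k|\le Bs/\sqrt n+2\delta\le b/\sqrt p$. So on every regular block and its predecessor,

$$a_-\le(A_k)_{11}\le6a_-,\qquad a_0\le(A_k)_{ii}\le6a_0\quad\text{for light }i.\tag{9}$$

**The drift.** In a regular block, the held values of $Y$ average at most $s-1.1s=-s/10$. By Fact 3, at most a fraction $3D\nu$ of the held samples have $\chi\ne0$. Freeze $A_k$ at the start of the block, and use (8) and (9):

$$\frac1{|J|}\sum_{k\in J}\langle G,A_{k+1}\boldsymbol\nabla^k\rangle\le6a_-H^2-\frac{a_0s^2}{40}+C(\delta+\nu+\iota)\le-\frac{a_0s^2}{100}.$$

Here $C$ depends only on $\sigma,\epsilon,D$. For $p=1$, the first term is absent and $a_0$ is replaced by $a_-$. Lemma 2 now applies. ∎

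## E Proof of Theorem 1

**General $p$.** The claim is trivial if $\Psi=\sigma$. So assume $b=\rho\sqrt D$ and $\Psi^2=b^2a_0/a_-$. Let $X=\frac1K\sum_k\mathbb E\|\nabla\mathcal L(\theta^k)\|^2$. We bound $X$ in two ways.

First, $2\langle\nabla\mathcal L(\theta^k),A_{k+1}\boldsymbol\nabla^k\rangle\ge a_-\|\nabla\mathcal L(\theta^k)\|^2-a_+\|e^k\|^2$. Lemma 1 gives

$$X\le b^2a_+/a_-+O(1/\sqrt K).\tag{10}$$

Second, (2) implies $(\boldsymbol\nabla_i^k)^2\le\hat v_i^{k+1}+(\hat v_i^{k+1}-\hat v_i^k)/(1-\beta_2)$. Hence $\sum_k\|A_{k+1}\boldsymbol\nabla^k\|^2\le pK+O(1)$. We also have

$$a_-\|\boldsymbol\nabla^k\|^2\le\langle\nabla\mathcal L(\theta^k),A_{k+1}\boldsymbol\nabla^k\rangle+\langle e^k,A_{k+1}\boldsymbol\nabla^k\rangle.$$

Lemma 1 and the Cauchy–Schwarz inequality give $\frac1K\sum_k\mathbb E\|\boldsymbol\nabla^k\|^2\le b\sqrt p/a_-+O(1/\sqrt K)$. Since $\|\nabla\mathcal L(\theta^k)\|^2\le2\|\boldsymbol\nabla^k\|^2+2\|e^k\|^2$ and $b\le1/a_-$,

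$$X\le4b\sqrt p/a_-+O(1/\sqrt K).\tag{11}$$

Let $a=\min\{a_+,4\sqrt p/b\}$. Then $\epsilon+b^2/p\le17/a^2$, so $a\le\sqrt{17}\,a_0$. Combining (10) and (11) gives $X\le\sqrt{17}\,\Psi^2+O(1/\sqrt K)$.

**The case $p=1$.** Fix $\gamma$ above the claimed bound. Let $T$ be the first $k$ with $|\mathcal L'(\theta^k)|\le\gamma$, capped at $K$. For $k\ge D-1$, put $j=k-D+1$ and $S=\operatorname{sign}\mathcal L'(\theta^j)$. We claim that for some $\kappa>0$ and all large $K$,

$$\mathbb E[S\boldsymbol\nabla^k\mid\mathcal F_j]\ge\kappa\quad\text{on }\{T>j\}.\tag{12}$$

If $\gamma>\rho\sqrt D$, this follows from Lemma 1.

Otherwise $\gamma>(2^{1-1/D}-1)\sigma$. Put $V_m^i=(\sigma+Sg_m^i)/(2\sigma)\in[0,1]$ for $j\le i\le k$. Whichever of these values the server holds, it is at least $\prod_{i=j}^kV_m^i$.

Given $\mathcal F_i$, the mean of $V_m^i$ is $\bar V_m+O(\alpha)$, where $\bar V_m=(\sigma+S\mathcal L_m'(\theta^j))/(2\sigma)$. Successive conditioning, followed by Jensen's inequality over $m$, gives

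$$\mathbb E[S\boldsymbol\nabla^k\mid\mathcal F_j]\ge2\sigma\Big(\frac{\sigma+\gamma}{2\sigma}\Big)^D-\sigma-O(\alpha).$$

The power exceeds $1/2$, which proves (12).

Now apply (7) at time $T$. Replace the weight $\mathbf 1\{T>k\}A_{k+1}\mathcal L'(\theta^k)$ by the $\mathcal F_j$-measurable weight $\mathbf 1\{T>j\}A_j\mathcal L'(\theta^j)$. By Fact 1, this changes the sum by $O(\sqrt K)$. Taking expectations gives

$$a_-\gamma\kappa\sum_{j=0}^{K-D}\mathbb P(T>j)=O(\sqrt K).$$

Thus $\mathbb P(T=K)\to0$, and $\Phi\le\gamma$. ∎

## F Proof of Theorem 2

Give every worker Instance I, whose sample losses are smooth and convex. After fixing $\delta$ and $\nu$, set

$$\gamma_0=\frac{\nu(1-\beta_1)a_-\delta}{MD^2},\qquad\lambda=\frac{3\sqrt c\,a_+\sigma}{\gamma_0},\qquad w=\min\{1,\delta/\lambda\},\qquad\iota\le\frac{\gamma_0}{2D\sigma}.$$

**Cancellations are infrequent.** For $k-D\le t\le i<k$ with $t\ge0$, let $S^i_{t,k}$ be the value that $\langle u,A_i\sum_{j=t}^{k-1}h^{j+1}\rangle$ would take if nobody uploaded at times $i+1,\dots,k-1$. Call $i$ *bad* if somebody uploads at $i$ and $|S^i_{t,k}|\le\gamma_0$ for one of these at most $D^2$ pairs $(t,k)$.

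Condition on $\mathcal F_i$ and on the samples of iteration $i$, except for their variables $\zeta$. These variables cancel in (4), so the set of workers uploading at $i$ is now fixed. If it contains $m$, then $S^i_{t,k}$ is affine in $\zeta_m^i$, with slope at least $(1-\beta_1)a_-/M$.

A union bound gives $\mathbb P(i\text{ is bad}\mid\mathcal F_i)\le\nu$. By Fact 3, w.h.p. at most a fraction $2\nu$ of each complete block is bad.

**Rare samples are uploaded.** Consider a regular block together with the $D$ iterations before it. A common sample makes the left side of (4) zero, so it never fires.

Suppose a worker that last uploaded at $t$ draws a rare sample at $k$. Let $i\in[t,k-1]$ be the last time before $k$ at which anybody uploaded. If $i$ is not bad, then

$$|x^k-x^t|\ge\alpha(\gamma_0-D\sigma\iota)\ge\alpha\gamma_0/2.$$

The left side of (4) is then $\lambda|x^k-x^t|>\sqrt c\,\alpha a_+\sigma\ge R_k$, and the sample is uploaded.

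**Rare samples are overweighted.** Worker $m$'s held sample is therefore rare at time $k$ whenever one of its last $D$ samples was rare and $[k-2D,k-1]$ contains no bad time. By Fact 3, w.h.p. the fraction of such pairs $(m,k)$ in every regular block is at least

$$1-(1-q)^D-5D\nu.\tag{13}$$

For $q=1/(2D)$ we have $1-(1-q)^D\ge1-e^{-1/2}>0.39$. So (13) exceeds $1.1/3$ for small $\nu$. Since $s=b/8$ and $H=\Psi/200$, Lemma 3 proves parts 1 and 2.

**The exact constant.** For part 3, take instead $B=1$ and $s=\sigma-2\delta$, with $1-2^{-1/D}<q<1/2$. In (6), replace the coefficient $\|G\|$ of $\varphi$ by $s\mathbf 1\{\text{common}\}$. The losses remain convex, their slopes lie in $[-\sigma,\sigma]$, and $\mathcal L$ is bounded below.

The derivation of (13) is unchanged, and (13) now exceeds $1/2$ for small $\nu$. For small $\delta$ and $\iota$, the average of $A_{k+1}\boldsymbol\nabla^k$ over each regular block is thus at most a negative constant.

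By Lemma 2, w.h.p. $\mathcal L'(\theta^k)\ge(1-2q)s-\delta$ for all $k$. This bound approaches $(2^{1-1/D}-1)\sigma$ as $q\downarrow1-2^{-1/D}$ and $\delta\downarrow0$. ∎

## G Proof of Theorem 3

Use Instance II, which has the form $\ell=\mathcal L(\theta)+\langle Z-G,\theta\rangle$. Set $w=1$ and

$$W_0=\Big\lceil\frac{\ln(4(B+1))}{1-\beta_1}\Big\rceil,\qquad W=3D+d_{\max}+W_0,\qquad q=\frac9{4(B+1)(D+1)}.$$

Choose $B\ge128\sqrt{d_{\max}}/(1-\beta_1)^2$ so large that $9(3+d_{\max}+W_0)\le0.04(B+1)$. Then $qW\le0.01$, the template's conditions on $q$ hold, and $B$ depends only on $\beta_1$ and $d_{\max}$.

Choose an integer $W_1\ge1$ with $\beta_1^{W_1}\sigma\le H$. Then take $\nu$ and $\delta$ small, with $\delta^2\le\epsilon/2$, and define $\lambda$ by

$$\lambda a_+\delta=32\sqrt c\,a_0s.$$

As long as $x$ has stayed at least $-1$, the second coordinate of every gradient lies in $[0,2\delta]$. Hence $y^k$ is nonincreasing and $(A_k)_{22}\ge a_+/2$.

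Call a time $k$ *isolated* if its sample is rare, the $W$ preceding samples are common, and $\chi=0$ at all times in $[k-W-W_1,k]$. For small $\nu$, this has probability at least $0.985q$. Fix an isolated $k$ in a regular block, and put $\bar k=D\lfloor k/D\rfloor$.

**The motion before $k$.** For $k-2D-d_{\max}<j\le k$, the last $W_0$ gradients entering $h^j$ are common, and the last $W_1$ have $\chi=0$. Since $\beta_1^{W_0}\le1/(4(B+1))$, we get

$$|h_1^j|\le2H,\qquad\delta/2\le h_2^j\le2\delta,\qquad0\le\langle f,h^j\rangle\le s.$$

The light part of $h^j$ is a multiple of $f$. By (8) and (9), for small $\delta$,

$$\|\theta^j-\theta^{j-1}\|\le7\alpha a_0s,\qquad\lambda(y^{j-1}-y^j)\ge\lambda\alpha a_+\delta/4=8\sqrt c\,\alpha a_0s.\tag{14}$$

In particular, $R_{\bar k}$ and $R_k$ are at most $7\sqrt c\,\alpha a_0s$.

Over two blocks, $y$ moves by $o(1)$ and so meets at most one corner of $\psi'$. The intervals $(y^k,y^{k-2D})$ of distinct isolated times are disjoint. After discarding at most one isolated time per block, we may therefore assume that $\psi'$ is affine on $[y^k,y^{k-2D}]$.

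**The rare sample is uploaded.** For CADA2, the left side of (4) is $\lambda|y^k-y^t|$, which exceeds $R_k$ by (14).

For CADA1, first consider time $\bar k$. Unless an upload is forced there, the previous upload time $t$ lies in $(\bar k-D,\bar k)$. In that case $z^{\bar k}=0$ and $\|z^t\|=\lambda|y^t-y^{\bar k-D}|>R_{\bar k}$. So an upload occurs at $\bar k$ in either case.

At times in $(\bar k,\bar k+D)$, the snapshot terms in (3) then cancel, and (3) coincides with (4). Thus CADA1 also uploads at $k$.

**The rare sample stays.** Let $k<j<\bar k+D$, and suppose that nothing was uploaded at times $k+1,\dots,j-1$. Then $\langle f,h^j\rangle\le s-(1-\beta_1)Bs\le-(1-\beta_1)Bs/2$, so

$$R_j\ge\sqrt{c/d_{\max}}\ \alpha a_0(1-\beta_1)Bs/2.$$

Meanwhile $0\le h_2^{k+i}\le2\delta\beta_1^i+2\delta'$ for $1\le i\le j-k$. The left side of either test is therefore at most

$$\lambda|y^j-y^k|\le\frac{2\lambda\alpha a_+\delta}{1-\beta_1}=\frac{64\sqrt c\,\alpha a_0s}{1-\beta_1}\le R_j.$$

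By induction, the rare sample is held for at least $D-(k\bmod D)$ iterations.

**Counting.** These holding intervals are disjoint, and their lengths average $(D+1)/2$ over the residues of $k$. By Fact 3, w.h.p. the held sample is rare for a fraction at least

$$0.98\,q\,\frac{D+1}2>\frac{1.1}{B+1}$$

of every regular block. Lemma 3 proves the theorem with $\kappa_0=1/(50(B+2))$. ∎

## H Proof of Theorem 4

**Part 1.** At any age $k-t\le D-1$, the Cauchy–Schwarz inequality bounds the squared left side of (4) by

$$\bar L^2(D-1)\sum_{d=1}^{D-1}\|\theta^{k+1-d}-\theta^{k-d}\|^2\le R_k^2.$$

So only forced uploads occur, and their times are deterministic. With $j=k-D+1$, it follows that $\mathbb E[\boldsymbol\nabla^k\mid\mathcal F_j]=\nabla\mathcal L(\theta^j)+O(\alpha)$. In (7), replace $A_{k+1}\nabla\mathcal L(\theta^k)$ by $A_j\nabla\mathcal L(\theta^j)$, at a total cost of $O(\sqrt K)$. Taking expectations gives the rate.

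**Part 2.** Use (6) with $p=1$, $N=0$ and $q=3/(4(B+1))$, where $B$ is large. Take $r$ as in Instance I with $\lambda=\bar L$. Choose $s\le\bar L/2$ and $\delta\le\bar L$, and put $w=\delta/\bar L$. The curved parts of $\varphi$ and $\psi$ do not overlap, so both sample losses are convex and $\bar L$-smooth.

Let $W=2D+d_{\max}+W_0$, where $W_0=O(\log B)$ satisfies $\beta_1^{W_0}(B+1)\le1/B$. Suppose that $k$ lies in a regular block and the $W$ preceding samples are common. Then $h^j\in[(1-1/B)s,s]$ for $k-D-d_{\max}<j\le k$.

For large $B$ and small $\iota$, the corresponding steps have the same sign and lengths whose ratios are arbitrarily close to 1. Since $\bar L(D-1)>\sqrt c$, a rare sample drawn at $k$ fires (4) if the age is $D-1$. If the age is $D$, its upload is forced. Common samples never fire, so in both cases the held sample is rare for $D$ consecutive iterations.

Cut time into segments of length $D$. Call a segment *clean* if the $W$ samples before it are common. In the absence of rare samples, the age takes each value $1,\dots,D$ once per segment, at positions known when the segment starts.

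With conditional probability at least $2q(1-q)^D$, the first rare sample of a clean segment falls at age $D-1$ or $D$. The resulting holding intervals are disjoint. Since $q(W+D)\to0$ as $B\to\infty$, we may fix $B$ with

$$2q(1-q)^{W+D}>\frac{1.2}{B+1}.$$

Apply Fact 3 first to the clean segments and then to these successes. W.h.p., the held sample is rare for at least a fraction $1.1/(B+1)$ of every regular block. Lemma 3 gives a floor of at least $s/5$. ∎
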